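# Closing the Canonical Duality Gap by Dual Ascent for a Class of Non-monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies variational inequalities whose potential is a quadratic function plus a differentiable convex function of quadratic measures, under convex quadratic constraints with a Slater point. Liu, Gao and Wang proved that the canonical dual yields a global minimizer if its positive definite region is nonempty and the load is nondegenerate on the boundary of that region. We remove the nondegeneracy hypothesis by continuing the dual gradient flow through singular points. From every point of the positive definite region, some trajectory raises the dual function to the global minimum, and all its limit points are multipliers of global minimizers. The duality gap at the starting point equals the least action of a trajectory. The earlier theorem follows, together with its extension from the smallest eigenvalue to every eigenvalue. The result is an existence theorem and does not give a polynomial-time algorithm.

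## 1 Problems and Motivation

Consider the non-monotone variational inequality

$$(VI):\qquad \bar x\in\mathscr K,\qquad \langle\nabla P(\bar x),x-\bar x\rangle\ge0\quad\forall x\in\mathscr K,$$

where

$$P(x)=V(\varepsilon(x))+\tfrac12\langle x,Qx\rangle-\langle f,x\rangle,\qquad \mathscr K=\{x\in\mathbb R^n:\phi(x)\le0\}.$$

Here $V$ is convex, $\varepsilon:\mathbb R^n\to\mathbb R^p$ is quadratic, and $\phi:\mathbb R^n\to\mathbb R^q$ has convex quadratic components. Discretized post-buckling and phase transition models have this form.

The canonical dual function $P^d$ depends on a multiplier $\varsigma\in\mathbb R^{p+q}$. It is evaluated by solving a linear equation $G(\varsigma)x=\tau(\varsigma)$, and it is concave where $G(\varsigma)\succ0$. Liu, Gao and Wang [10, Theorem 5] assume that $\tau$ is orthogonal to no nonzero null vector of $G$ on the boundary of this region. They conclude that the region contains the multiplier of a global minimizer. Without that assumption there can be a duality gap.

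Maximizing $P^d$ where $G\succeq0$ is dual to the semidefinite relaxation. Conditions for its exactness in quadratic programming are given by Beck [3], Ai and Zhang [1], Burer and Ye [5], Wang and Kılınç-Karzan [15], and Kojima, Kim and Arima [9]. Wu, Li and Gao [16] treat dual solutions on the boundary, and Gao, Ruan and Latorre [8] list the existence question as an open problem.

Less is known when the gap is positive. Second-order conditions bound the number of negative eigenvalues of $G$ in terms of the number of constraints; see Yuan [17] for two constraints. Augmented Lagrangians close the gap [12], but evaluating their dual function requires a global nonconvex minimization.

We show that $P^d$ itself closes the gap once its gradient flow is allowed to leave the positive definite region. Assume that $V$ is finite and differentiable, that the constraints have a Slater point, and that $\varsigma^0$ is dual feasible with $G(\varsigma^0)\succ0$. Our main result, Theorem 3, is

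$$\min_{\mathscr K}P\;=\;P^d(\varsigma^0)+\min\int_0^\infty|\dot\varsigma(t)|^2\,dt,$$

where the last minimum is attained and runs over all dual ascent trajectories from $\varsigma^0$. No genericity is required, and the numbers of measures and constraints are arbitrary. We know of no earlier result of this kind for problems with a duality gap.

The proof draws on several known ideas. Gradient dynamics for multipliers go back to Arrow, Hurwicz and Uzawa [2]. The closest work in method is that of Schecter and Xu [14], who study fast–slow limits of the gradient flow of a Lagrangian to compute Morse homology. They treat one generic equality constraint on a compact manifold. Our boundary conditions follow the geometry of Rabinowitz's saddle point theorem [11], and we identify the limit by an energy-dissipation argument of the type used by Sandier and Serfaty [13].

Section 2 introduces the dual flow, and Sect. 3 determines its long-time behavior. Section 4 proves the existence theorem and its consequences. Examples are given in Sect. 5 and conclusions in Sect. 6.

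## 2 Optimization Problem and Its Canonical Dual Flow

Since $\mathscr K$ is convex, every solution of

$$(OP):\qquad P_*=\min\{P(x):x\in\mathscr K\}$$

solves $(VI)$. Write $\Lambda=(\varepsilon,\phi)$ with

$$\varepsilon_k(x)=\tfrac12\langle x,B_kx\rangle+\langle b_k,x\rangle-d_k,\qquad \phi_s(x)=\tfrac12\langle x,C_sx\rangle+\langle c_s,x\rangle-e_s,$$

where $Q$, $B_k$ and $C_s$ are symmetric. For $\varsigma=(\sigma,\lambda)\in\mathbb R^p\times\mathbb R^q$ put

$$G(\varsigma)=Q+\sum_k\sigma_kB_k+\sum_s\lambda_sC_s,\qquad \tau(\varsigma)=f-\sum_k\sigma_kb_k-\sum_s\lambda_sc_s.$$

Let $V^\sharp$ be the Fenchel conjugate of $V$. Set $\bar V^\sharp(\varsigma)=V^\sharp(\sigma)$ if $\lambda\ge0$, and $+\infty$ otherwise. Define

$$\mathscr S_a=\operatorname{dom}\bar V^\sharp,\qquad \mathscr S_c=\{\varsigma\in\mathscr S_a:\tau(\varsigma)\in\operatorname{range}G(\varsigma)\},\qquad \mathscr S_c^+=\{\varsigma\in\mathscr S_a:G(\varsigma)\succ0\}.$$

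The following assumptions hold throughout.

**(A1)** $V:\mathbb R^p\to\mathbb R$ is convex and differentiable, every $C_s\succeq0$, and $\phi(\hat x)<0$ for some $\hat x$. The case $q=0$ is allowed.

**(A2)** $\mathscr S_c^+\neq\emptyset$. We fix an arbitrary $\varsigma^0\in\mathscr S_c^+$.

Finiteness of $V$ is equivalent to the superlinear growth of $V^\sharp$ in $\sigma$ used in [10, Theorem 5].

The total complementary function is $\Xi(x,\varsigma)=\ell(x,\varsigma)-\bar V^\sharp(\varsigma)$, where

$$\begin{aligned}\ell(x,\varsigma)&=\tfrac12\langle x,Qx\rangle-\langle f,x\rangle+\langle\varsigma,\Lambda(x)\rangle\\&=\tfrac12\langle x,G(\varsigma)x\rangle-\langle\tau(\varsigma),x\rangle-\langle d,\sigma\rangle-\langle e,\lambda\rangle.\end{aligned}$$

For $\varsigma\in\mathscr S_c$, the canonical dual function is $P^d(\varsigma)=\Xi(x,\varsigma)$, where $x$ is any solution of $G(\varsigma)x=\tau(\varsigma)$.

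Let $x^0=G(\varsigma^0)^{-1}\tau(\varsigma^0)$, and let $\mu>0$ be the least eigenvalue of $G(\varsigma^0)$. Then

$$\Xi(x,\varsigma)\le P(x)\quad(x\in\mathscr K),\qquad \Xi(x,\varsigma^0)\ge P^d(\varsigma^0)+\tfrac\mu2|x-x^0|^2\quad(x\in\mathbb R^n).\tag{1}$$

In particular $P_*$ is attained, and $\Delta:=P_*-P^d(\varsigma^0)\ge0$.

**Definition 1.** A *dual trajectory* is a curve $\varsigma\in H^1_{\rm loc}([0,\infty);\mathbb R^{p+q})$ with $\varsigma(0)=\varsigma^0$ such that, for almost every $t$, some $x(t)\in\mathbb R^n$ satisfies

$$G(\varsigma)x=\tau(\varsigma),\qquad \dot\varsigma\in\Lambda(x)-\partial\bar V^\sharp(\varsigma).\tag{2}$$

Its *action* is $\mathscr A(\varsigma)=\int_0^\infty|\dot\varsigma|^2dt$.

Where $G$ is invertible, (2) is the subgradient ascent flow of $P^d$.

We call $(x,\varsigma,v)$ a *state* if $\xi:=\Lambda(x)-v$ belongs to $\partial\bar V^\sharp(\varsigma)$. Writing $\xi=(\xi',\xi'')$, this means

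$$\sigma=\nabla V(\xi'),\qquad \xi''\le0,\qquad\lambda\ge0,\qquad\langle\lambda,\xi''\rangle=0.\tag{3}$$

Its *residual* is $r=G(\varsigma)x-\tau(\varsigma)$. It is an *equilibrium state* if $r=0$. The Fenchel equality gives, for every state,

$$P(x)-\Xi(x,\varsigma)=V(\varepsilon(x))-V(\xi')-\langle\varsigma,v\rangle.\tag{4}$$

By (3) and (4), the states form a closed set on which $\Xi$ is continuous.

The equilibrium states with $v=0$ are exactly the KKT pairs $(x,\varsigma)$ of $(OP)$, and they satisfy $P(x)=P^d(\varsigma)$. Let $\mathscr M$ be the set of KKT multipliers of global minimizers. It is nonempty by the Slater condition. Each $\bar\varsigma\in\mathscr M$ lies in $\mathscr S_c$, satisfies $P^d(\bar\varsigma)=P_*$, and belongs to a global minimizer

$$\bar x\in G^\dagger(\bar\varsigma)\tau(\bar\varsigma)+\ker G(\bar\varsigma),$$

where $G^\dagger$ is the Moore–Penrose inverse.

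Let $\Lambda(x,y)$ be the symmetric biaffine map with $\Lambda(x,x)=\Lambda(x)$. Constants denoted by $C$ may change from line to line.

**Lemma 1.** *(a) Every state satisfies*

$$P^d(\varsigma^0)+\tfrac\mu2|x-x^0|^2\le\Xi(x,\varsigma)+|v|\,|\varsigma-\varsigma^0|.\tag{5}$$

*(b) Equilibrium states with $\varsigma$ in a fixed bounded set satisfy $|x|^2+|\xi|\le C(1+|v|)$.*

*(c) If $G(\varsigma)x=\tau(\varsigma)$ and $G(\tilde\varsigma)\tilde x=\tau(\tilde\varsigma)$, then*

$$\ell(\tilde x,\tilde\varsigma)-\ell(x,\varsigma)=\langle\tilde\varsigma-\varsigma,\Lambda(x,\tilde x)\rangle.\tag{6}$$

**Proof.** The vector $v$ is a supergradient of the concave function $\Xi(x,\cdot)$ at $\varsigma$. Hence $\Xi(x,\varsigma^0)\le\Xi(x,\varsigma)+\langle v,\varsigma^0-\varsigma\rangle$, and (1) gives (a).

At an equilibrium, $\ell=-\frac12\langle\tau,x\rangle-\langle d,\sigma\rangle-\langle e,\lambda\rangle$. Also $\bar V^\sharp\ge-V(0)$. Thus $\Xi\le C(1+|x|)$ for bounded $\varsigma$, and (5) gives the bound on $|x|^2$. The bound on $\xi$ follows because $\Lambda$ is quadratic.

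For (c), fix $x$ and $\tilde x$ and consider

$$\tfrac12\langle x,G\tilde x\rangle-\tfrac12\langle\tau,x+\tilde x\rangle-\langle d,\sigma\rangle-\langle e,\lambda\rangle$$

as a function of the multiplier. It is affine with gradient $\Lambda(x,\tilde x)$. It equals $\ell(x,\varsigma)$ at $\varsigma$ and $\ell(\tilde x,\tilde\varsigma)$ at $\tilde\varsigma$. ∎

The function $P^d$ can be unbounded near a singular point of $\mathscr S_c$. It nevertheless obeys a chain rule along the curves that we need.

**Lemma 2.** *Let $\varsigma\in H^1(0,T)$ and $g\in L^2(0,T)$. Suppose that for almost every $t$ there is an equilibrium state $(x(t),\varsigma(t),v(t))$ with $|v(t)|\le g(t)$. No measurability of $x$ or $v$ is assumed. Then $\varsigma(t)\in\mathscr S_c$ for every $t\in[0,T]$, the function $P^d\circ\varsigma$ is absolutely continuous, and*

$$\frac d{dt}P^d(\varsigma(t))=\langle v(t),\dot\varsigma(t)\rangle\quad\text{a.e.}$$

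**Proof.** We may assume $g\ge1+|\dot\varsigma|$. Let $I$ be a set of full measure on which the hypotheses hold. On $I$ put

$$u(t)=\ell(x(t),\varsigma(t)),\qquad h(t)=\bar V^\sharp(\varsigma(t)).$$

Both are Borel functions of $\varsigma(t)$, so they are measurable. For $s,t\in I$, convexity gives

$$\langle\xi(s),\varsigma(t)-\varsigma(s)\rangle\le h(t)-h(s)\le\langle\xi(t),\varsigma(t)-\varsigma(s)\rangle.\tag{7}$$

By Lemma 1(b), (6) and (7), each $\psi\in\{u,h\}$ satisfies

$$|\psi(t)-\psi(s)|\le C\,(g(s)+g(t))\,|\varsigma(t)-\varsigma(s)|.$$

Thus $\psi$ is integrable, and its difference quotient with step $\delta$ is bounded by

$$C\,(g(t)+g(t+\delta))\,\frac1\delta\int_t^{t+\delta}g.$$

This bound converges to $2Cg^2$ in $L^1$ as $\delta\downarrow0$. The distributional derivative of $\psi$ is therefore an integrable function. After removing a null set from $I$, the functions $u,h$ agree on $I$ with absolutely continuous functions $\tilde u,\tilde h$ on $[0,T]$.

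Now fix any $s\in[0,T]$. Since $g^2$ is integrable and $1/|t-s|$ is not, there are $t_i\in I$ with $t_i\to s$ and $g(t_i)^2|t_i-s|\to0$. An $H^1$ curve is Hölder continuous with exponent $1/2$, so

$$g(t_i)\,|\varsigma(t_i)-\varsigma(s)|\to0.\tag{8}$$

By Lemma 1(b) and (8), $G(\varsigma(s))x(t_i)-\tau(\varsigma(s))\to0$. The range of a matrix is closed, so $G(\varsigma(s))y=\tau(\varsigma(s))$ for some $y$. Then (6) and (8) give $\ell(y,\varsigma(s))=\tilde u(s)$.

Lower semicontinuity gives $\bar V^\sharp(\varsigma(s))\le\tilde h(s)$. The subgradient inequality at $t_i$, together with (8), gives the reverse inequality. Hence $\varsigma(s)\in\mathscr S_c$ and $P^d(\varsigma(s))=\tilde u(s)-\tilde h(s)$ for every $s$.

Finally, the set $\{(t,x(t),v(t)):t\in I\}$, like any subset of a Euclidean space, has at most countably many isolated points. So for almost every $t$ there are $t_i\in I\setminus\{t\}$ with

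$$(t_i,x(t_i),v(t_i))\to(t,x(t),v(t)).$$

By (6) and (7),

$$P^d(\varsigma(t_i))-P^d(\varsigma(t))=\langle v(t),\varsigma(t_i)-\varsigma(t)\rangle+o(|\varsigma(t_i)-\varsigma(t)|).$$

Dividing by $t_i-t$ gives the formula at every such $t$ where both derivatives exist. ∎

**Theorem 1.** *Under (A1) and (A2), every dual trajectory lies in $\mathscr S_c$ at all times and satisfies*

$$P^d(\varsigma(t))=P^d(\varsigma^0)+\int_0^t|\dot\varsigma|^2.\tag{9}$$

*Two trajectories can branch only at a point of $\mathscr S_c$ where $G$ is singular.*

**Proof.** Apply Lemma 2 with $v=\dot\varsigma$. Near a point where $G$ is invertible, $\Lambda(G^{-1}\tau)$ is Lipschitz. Monotonicity of $\partial\bar V^\sharp$ then gives $\frac d{dt}|\varsigma-\tilde\varsigma|^2\le C|\varsigma-\tilde\varsigma|^2$ for two trajectories. Forward uniqueness there follows from Gronwall's inequality. ∎

## 3 Global Extremality Along Trajectories

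We need estimates that also cover approximate trajectories. Given $M\in\mathbb R$, call $\varsigma\in H^1(0,T)$ an *$M$-curve* if $\varsigma(0)=\varsigma^0$ and there is an absolutely continuous $E:[0,T]\to[P^d(\varsigma^0),M]$ with the following property. For almost every $t$, some state $(x(t),\varsigma(t),\dot\varsigma(t))$, with residual $r(t)$, satisfies

$$E=\Xi(x,\varsigma),\qquad \dot E\ge|\dot\varsigma|^2+|r|^2.\tag{10}$$

**Lemma 3.** *The set $\mathscr M$ is compact. There is a constant $C$, depending only on the data, $\varsigma^0$ and $M$, such that every $M$-curve satisfies*

$$|\varsigma(t)|\le C,\qquad P_*-E(t)\le C/t\qquad(0<t\le T).$$

*If $q=0$ and $\nabla V$ is $L$-Lipschitz with $L>0$, then $P_*-E(t)\le\Delta e^{-2t/L}$.*

**Proof.** We first show that the states with

$$\Xi\le M,\qquad(1+|\varsigma|)|v|\le1,\qquad|r|\le1\tag{11}$$

form a compact set. The set is closed. By (5), $x$ is bounded on it, and hence so are $\xi$ and $\sigma=\nabla V(\xi')$. Therefore

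$$\sum_s\lambda_s\nabla\phi_s(x)=r-Qx+f-\sum_k\sigma_k\nabla\varepsilon_k(x)$$

is bounded. By (3), $|\langle\lambda,\phi(x)\rangle|\le|\lambda||v|\le1$. Convexity of $\phi$ now gives

$$\langle\lambda,\phi(\hat x)\rangle\ge\langle\lambda,\phi(x)\rangle+\Big\langle\sum_s\lambda_s\nabla\phi_s(x),\hat x-x\Big\rangle\ge-C.$$

Since $\phi(\hat x)<0$ and $\lambda\ge0$, the vector $\lambda$ is bounded too. In particular the states with $v=0$, $r=0$ and $\Xi=P_*$ form a compact set, so $\mathscr M$ is compact.

Let $\rho\ge|\varsigma^0|$ bound $|\varsigma|$ on the set (11). When an $M$-curve has $|\varsigma|>\rho$, either $(1+|\varsigma|)|\dot\varsigma|>1$ or $|r|>1$. In both cases (10) yields

$$\dot E\ge\frac{|\dot\varsigma|}{1+|\varsigma|}\ge\frac d{dt}\log(1+|\varsigma|).$$

Thus $1+|\varsigma(t)|\le(1+\rho)\exp(M-P^d(\varsigma^0))$.

Next we claim that $P_*-E\le C|v|$ almost everywhere, where $v=\dot\varsigma$. This is clear if $|v|\ge1$, because $P_*-E\le\Delta$. If $|v|<1$, then $x$ is bounded by (5), and (4) gives $P(x)-E\le C|v|$. For $q=0$ this proves the claim.

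For $q\ge1$ and $|v|<1$, put $\beta=\min_s(-\phi_s(\hat x))$ and $\theta=|v|/(|v|+\beta)$. By (3), $\phi_s(x)\le|v|$, so $(1-\theta)x+\theta\hat x\in\mathscr K$. Since $P$ is locally Lipschitz, $P_*\le P(x)+C|v|$, and the claim follows.

The nonincreasing function $D=P_*-E$ therefore satisfies $\dot D\le-D^2/C^2$ while it is positive. Hence $D(t)\le C^2/t$.

If $q=0$ and $\nabla V$ is $L$-Lipschitz, then (3) and (4) give $D\le P(x)-E\le\frac L2|v|^2$. In this case $\dot D\le-2D/L$. ∎

**Lemma 4.** *For every $\delta>0$ there is $t_\delta$ such that every $P_*$-curve, on any interval $[0,T]$, satisfies $\operatorname{dist}(\varsigma(t),\mathscr M)<\delta$ for $t_\delta\le t\le T$.*

**Proof.** Otherwise there are $P_*$-curves $\varsigma_i$ and times $t_i\to\infty$ with $\operatorname{dist}(\varsigma_i(t_i),\mathscr M)\ge\delta$. Lemma 3 gives

$$\int_{t_i-1}^{t_i}\dot E_i\le \frac{C}{t_i-1}.$$

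By (10), we can choose $s_i\in[t_i-1,t_i]$ such that $\dot\varsigma_i(s_i)\to0$ and $r_i(s_i)\to0$. We also have $E_i(s_i)\to P_*$ and $|\varsigma_i(s_i)-\varsigma_i(t_i)|\to0$.

By Lemma 3 and (5), the states at the times $s_i$ are bounded. A subsequence converges to a state with $v=0$, $r=0$ and $\Xi=P_*$. Its multiplier lies in $\mathscr M$, a contradiction. ∎

**Theorem 2.** *Under (A1) and (A2), every dual trajectory has $\mathscr A(\varsigma)\ge\Delta$. If equality holds, then:*

*(a) $P^d(\varsigma(t))$ is nondecreasing, and $0\le P_*-P^d(\varsigma(t))\le C/t$;*

*(b) the trajectory is bounded, and all its limit points as $t\to\infty$ lie in $\mathscr M$;*

*(c) if $q=0$ and $\nabla V$ is $L$-Lipschitz, then $P_*-P^d(\varsigma(t))\le\Delta e^{-2t/L}$.*

**Proof.** We may assume that the action is finite. By Theorem 1, the trajectory is an $M$-curve on every $[0,T]$, with $E=P^d\circ\varsigma$ and $M=P^d(\varsigma^0)+\mathscr A(\varsigma)$. Letting $t\to\infty$ in Lemma 3 gives $M\ge P_*$. If $M=P_*$, then (9) and Lemmas 3 and 4 give (a)–(c). ∎

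We call a trajectory *optimal* if its action equals $\Delta$.

## 4 Existence of the Solution

To construct an optimal trajectory, we replace the equilibrium equation by a fast differential equation. We prescribe $\varsigma$ at the initial time and $x$ at the final time. Two standard results are used.

*Subgradient evolutions* [4, Lemmas 3.1, 3.3 and Theorem 3.6]. Let $h$ be proper, convex and lower semicontinuous, let $\varsigma^0\in\operatorname{dom}h$, and let $w\in L^2(0,T)$. Then $\dot\varsigma\in w-\partial h(\varsigma)$, $\varsigma(0)=\varsigma^0$, has a unique solution in $H^1(0,T)$. The function $h\circ\varsigma$ is absolutely continuous with derivative $\langle w-\dot\varsigma,\dot\varsigma\rangle$. Solutions for $w$ and $\tilde w$ differ by at most $\|w-\tilde w\|_{L^1}$ in the uniform norm.

*Schaefer's theorem* [6, Sect. 9.2.2]. A continuous compact map $\mathscr T$ of a Banach space into itself has a fixed point if the solutions of $y=\theta\mathscr Ty$, $0\le\theta\le1$, form a bounded set.

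**Lemma 5.** *Let $\bar x$ be a global minimizer, and let $\eta,T>0$. There are $x\in C^1[0,T]$ and $\varsigma\in H^1(0,T)$ such that*

$$\begin{aligned}\eta\dot x&=G(\varsigma)x-\tau(\varsigma),& x(T)&=\bar x,\\ \dot\varsigma&\in\Lambda(x)-\partial\bar V^\sharp(\varsigma)\ \text{ a.e.},&\varsigma(0)&=\varsigma^0.\end{aligned}\tag{12}$$

*The function $E=\Xi(x,\varsigma)$ is absolutely continuous, and*

$$P^d(\varsigma^0)\le E\le P_*,\qquad \dot E=|\dot\varsigma|^2+|r|^2/\eta.\tag{13}$$

**Proof.** Given $y\in C([0,T];\mathbb R^n)$, put $x=\bar x+y$ and let $\varsigma$ solve the second line of (12). Define

$$(\mathscr Ty)(t)=-\frac1\eta\int_t^T\big(G(\varsigma)x-\tau(\varsigma)\big)\,ds.$$

The stability estimate above shows that $\mathscr T$ is continuous. It also shows that $\mathscr T$ maps bounded sets to bounded, uniformly Lipschitz sets. Hence $\mathscr T$ is compact.

Suppose $y=\theta\mathscr Ty$ with $0<\theta\le1$. Then $\eta\dot x=\theta r$ and $x(T)=\bar x$. The chain rule gives

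$$\dot E=\langle r,\dot x\rangle+|\dot\varsigma|^2=\frac\eta\theta|\dot x|^2+|\dot\varsigma|^2.$$

By (1), $E(0)\ge P^d(\varsigma^0)$ and $E(T)\le P(\bar x)=P_*$. Therefore $\eta\int_0^T|\dot x|^2\le\Delta$, and $\|y\|_\infty\le(T\Delta/\eta)^{1/2}$. For $\theta=0$ we have $y=0$.

Schaefer's theorem gives a solution of (12). The same computation with $\theta=1$ gives (13). ∎

**Theorem 3.** *Assume (A1) and (A2). From every $\varsigma^0\in\mathscr S_c^+$ there is an optimal dual trajectory. Consequently,*

$$\min_{x\in\mathscr K}P(x)=\min_{\varsigma(\cdot)}\ \lim_{t\to\infty}P^d(\varsigma(t))=P^d(\varsigma^0)+\min_{\varsigma(\cdot)}\mathscr A(\varsigma),\tag{14}$$

*where the minima run over all dual trajectories from $\varsigma^0$. An optimal trajectory is bounded. For each of its limit points $\bar\varsigma$, the set $G^\dagger(\bar\varsigma)\tau(\bar\varsigma)+\ker G(\bar\varsigma)$ contains a global minimizer of $(OP)$, which solves $(VI)$.*

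**Proof.** Fix a global minimizer $\bar x$. For $0<\eta\le1$, let $(x_\eta,\varsigma_\eta)$ be given by Lemma 5 with $T=1/\eta$. By (13), $\int|\dot\varsigma_\eta|^2\le\Delta$, and the functions $E_\eta$ are nondecreasing and uniformly bounded.

Weak compactness and Helly's theorem give a sequence $\eta\to0$ along which

$$\varsigma_\eta\to\varsigma\ \text{ locally uniformly},\qquad \dot\varsigma_\eta\rightharpoonup\dot\varsigma\ \text{ in }L^2_{\rm loc},\qquad E_\eta\to E\ \text{ pointwise}.$$

Define $g\ge0$ by $g^2=\liminf\dot E_\eta$ along this sequence. Fatou's lemma and weak lower semicontinuity give, for $s<t$,

$$\int_s^tg^2\le E(t)-E(s),\qquad \int_s^t|\dot\varsigma|^2\le E(t)-E(s).\tag{15}$$

For almost every $t$, choose a subsequence, depending on $t$, along which $\dot E_\eta(t)\to g(t)^2<\infty$. By (13), $r_\eta(t)\to0$ and $\limsup|\dot\varsigma_\eta(t)|\le g(t)$ along it. By (5), $x_\eta(t)$ is bounded. A further subsequence of these states converges to an equilibrium state $(x(t),\varsigma(t),v(t))$ with $|v(t)|\le g(t)$. Since $\Xi$ is continuous on states,

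$$E(t)=P^d(\varsigma(t))\quad\text{a.e.}\tag{16}$$

It remains to show that this pointwise limit $v$ equals the weak limit $\dot\varsigma$. By Lemma 2, $P^d\circ\varsigma$ is locally absolutely continuous with derivative $\langle v,\dot\varsigma\rangle$. By (16) and continuity, (15) holds with $P^d\circ\varsigma$ in place of $E$. Differentiating gives, almost everywhere,

$$\langle v,\dot\varsigma\rangle\ge g^2\ge|v|^2,\qquad \langle v,\dot\varsigma\rangle\ge|\dot\varsigma|^2.$$

Adding these inequalities gives $|v-\dot\varsigma|^2\le0$. Hence $\varsigma$ is a dual trajectory.

By (13), (16) and continuity, $P^d(\varsigma(t))\le P_*$ for all $t$. So (9) gives $\mathscr A(\varsigma)\le\Delta$. All assertions now follow from Theorems 1 and 2. ∎

**Theorem 4.** *Assume (A1) and (A2), and suppose that $\mathscr M$ is finite. Then every $\bar\varsigma\in\mathscr M$ is the limit of an optimal trajectory from $\varsigma^0$.*

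**Proof.** Let $\bar x$ be a global minimizer with multiplier $\bar\varsigma$. The multipliers of $\bar x$ form a convex subset of $\mathscr M$, so $\bar\varsigma$ is the only one. Use this $\bar x$ in the preceding proof. By (13), each $\varsigma_\eta$ is a $P_*$-curve on $[0,T]$, where $T=1/\eta$.

We claim that $\varsigma_\eta(T)\to\bar\varsigma$. These points are bounded by Lemma 3; let $\hat\varsigma$ be a limit point. Lemma 3 and (13) also give

$$\int_{T-\eta}^T\big(|\dot\varsigma_\eta|^2+|r_\eta|^2/\eta\big)\to0.$$

Hence there are $s_\eta\in[T-\eta,T]$ with $r_\eta(s_\eta)\to0$ and $|\varsigma_\eta(s_\eta)-\varsigma_\eta(T)|\to0$. Moreover,

$$|x_\eta(s_\eta)-\bar x|\le\frac1\eta\int_{T-\eta}^T|r_\eta|\le\Big(\frac1\eta\int_{T-\eta}^T|r_\eta|^2\Big)^{1/2}\to0.$$

It follows that $G(\hat\varsigma)\bar x=\tau(\hat\varsigma)$.

Since $\Xi(\bar x,\varsigma_\eta(T))\to P_*$, upper semicontinuity gives $\Xi(\bar x,\hat\varsigma)\ge P_*$. By (1), $\hat\varsigma$ maximizes $\Xi(\bar x,\cdot)$, so $\Lambda(\bar x)\in\partial\bar V^\sharp(\hat\varsigma)$. Thus $\hat\varsigma$ is a multiplier of $\bar x$, which proves the claim.

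Take $\delta$ so small that the open $\delta$-balls about the points of $\mathscr M$ are disjoint. By Lemma 4, the connected set $\varsigma_\eta([t_\delta,T])$ lies in one of them. For small $\eta$ it is the ball about $\bar\varsigma$. Letting $\eta\to0$ gives $|\varsigma(t)-\bar\varsigma|\le\delta$ for all $t\ge t_\delta$. ∎

These theorems locate a global solution inside any region that trajectories cannot leave. The region need not be convex.

**Corollary 1.** *Assume (A1) and (A2). Let $\Omega\subset\mathbb R^{p+q}$ be an open set containing $\varsigma^0$. Suppose that $\partial\Omega$ contains no $\varsigma\in\mathscr S_c$ with $P^d(\varsigma^0)\le P^d(\varsigma)\le P_*$. Then $\Omega$ contains the multiplier of a global minimizer. If $\mathscr M$ is finite, then $\mathscr M\subset\Omega$.*

**Proof.** An optimal trajectory and its limit points lie in $\mathscr S_c$ and have dual values in $[P^d(\varsigma^0),P_*]$. They therefore avoid $\partial\Omega$, and by continuity they lie in $\Omega$. Apply Theorems 3 and 4. ∎

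Let $\gamma_1(\varsigma)\le\dots\le\gamma_n(\varsigma)$ be the eigenvalues of $G(\varsigma)$.

**Corollary 2.** *Assume (A1) and (A2), and let $1\le k\le n$. Suppose that whenever $\varsigma\in\mathscr S_a$ and $\gamma_k(\varsigma)=0$, some $z\in\ker G(\varsigma)$ has $\langle\tau(\varsigma),z\rangle\ne0$. Then some global minimizer has a multiplier $\bar\varsigma$ with $\gamma_k(\bar\varsigma)>0$.*

**Proof.** The hypothesis says that $\{\gamma_k=0\}$ does not meet $\mathscr S_c$. Take $\Omega=\{\gamma_k>0\}$ in Corollary 1. ∎

*Remark 1.* For $k=1$ we obtain $\bar\varsigma\in\mathscr S_c^+$ and $\bar x=G(\bar\varsigma)^{-1}\tau(\bar\varsigma)$, which is [10, Theorem 5]. For $k\ge2$ the corollary allows a duality gap. It bounds the number of nonpositive eigenvalues by $k-1$, independently of $p$ and $q$.

*Remark 2.* The proof uses a global minimizer to select the branch at singular points. An efficient general selection rule should not be expected. Indeed, the functions $\sum_i(x_i^2-1)^2+\langle a,x\rangle^2$ satisfy our assumptions, and deciding whether their minimum is zero is the NP-complete partition problem.

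## 5 Some Examples

**Example 1.** Let $n=1$, $p=2$, $q=0$, and

$$\varepsilon(x)=(\tfrac12x^2-\tfrac72,\ 2x),\qquad V(\varepsilon)=\tfrac12|\varepsilon|^2,\qquad Q=-4,\qquad f=3.$$

Then $P'(x)=\frac12(x-3)(x+1)(x+2)$. The global minimizer is $x=3$, with $P_*=-17/2$, and $x=-2$ is a local minimizer. Here $G=\sigma_1-4$ and $\tau=3-2\sigma_2$, and the flow is $\dot\sigma=\varepsilon(x)-\sigma$.

The only singular point of $\mathscr S_c$ is $\sigma^*=(4,\frac32)$. For $\sigma\in\mathscr S_c$ with $\sigma_1\ge4$,

$$P^d(\sigma)\le\Xi(\tfrac34,\sigma)\le\Xi(\tfrac34,\sigma^*)=P^d(\sigma^*)=-\tfrac{185}8.$$

The usual duality gap is therefore $117/8$.

Start at $\sigma^0=(\frac{19}2,7)$. The trajectory is

$$x=-2,\qquad \sigma(t)=(-\tfrac32,-4)+11e^{-t}(1,1),$$

until it reaches $\sigma^*$ at $t=\log2$. Continuing this formula leads to the multiplier of the nonglobal minimizer. Another continuation is

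$$x=3,\qquad\sigma(t)=(1,6)+e^{-t}(6,-9),\qquad t\ge\log2.$$

Its action after $t=\log 2$ is $117\int_{\log2}^\infty e^{-2t}dt=117/8$, exactly the gap. This is an optimal trajectory.

**Example 2.** Consider a chain with opposite end loads. Let $n\ge5$, $p=n$, $q=0$, and

$$\varepsilon_i(x)=\tfrac12x_i^2,\qquad\langle x,Qx\rangle=\sum_{i<n}(x_{i+1}-x_i)^2,\qquad f=(1,0,\dots,0,-1).$$

The matrix $G=Q+\operatorname{diag}\sigma$ is tridiagonal with negative off-diagonal entries. By the oscillation theorem [7], an eigenvector $z$ for its second eigenvalue has $z_1z_n<0$. Hence $\langle f,z\rangle\ne0$, and Corollary 2 applies with $k=2$. For every $V$ satisfying (A1) and (A2), some global minimizer has a dual matrix with at most one nonpositive eigenvalue.

Now take $V(\varepsilon)=\frac\alpha2\sum_i(\varepsilon_i-2)^2$ and let $\alpha\to\infty$. On $\{\pm2\}^n$, each sign change costs $8$, while the load gains at most $4$. So the global minimizers approach $\{\pm2\mathbf 1\}$, where $\mathbf 1=(1,\dots,1)$.

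Their dual matrices approach $G_\pm=Q\pm\frac12\operatorname{diag}f$. These matrices are indefinite, because $\langle\mathbf 1,G_\pm\mathbf 1\rangle=0$ and $G_\pm\mathbf 1\ne0$. For large $\alpha$, therefore, no global minimizer has a multiplier with $G\succeq0$, and the bound from Corollary 2 is attained.

There is also a local minimizer approaching $(2,-2,2,\dots)$. Its limiting dual matrix is a rank-two perturbation of $Q-2\operatorname{diag}(Q_{11},\dots,Q_{nn})$, which is negative semidefinite of rank $n-1$. It thus has at least $n-3$ negative eigenvalues. For large $\alpha$, no dual trajectory converges to the multiplier of this solution of $(VI)$. This shows that the eigenvalue bound does not follow from local optimality conditions.

## 6 Conclusions

Under (A1) and (A2), the canonical dual flow has a trajectory from every positive definite multiplier along which the dual value rises to the global minimum. The least action of a trajectory equals the duality gap at its starting point. The nondegeneracy hypothesis of [10] describes a case in which the trajectory never meets a singular point and is unique. In general, all choices occur at the singular points of $\mathscr S_c$. It remains open for which classes with a positive gap an optimal branch can be selected efficiently.
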